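# A Short Proof of the Brown–Liu Bounds on the Bayes Risk for Signal Parameter Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A pulse of compact support is observed in Gaussian white noise, and its position, which has a uniform prior, is estimated under squared error loss. Brown and Liu gave two lower bounds for the Bayes risk and, for positions on a grid of nonoverlapping pulses, an asymptotic upper bound. A short proof of all three is given here. On the grid, the risk and the prior variance minus the risk are both expectations of simple ratios, and one application of the Cauchy–Schwarz inequality to each is enough. The resulting lower bound exceeds both of theirs, and the upper bound is explicit for every grid size.**

***Index Terms*—Bayes risk, Cauchy–Schwarz inequality, orthogonal signals.**

## I. Introduction

Suppose that a receiver observes

$$dr(t)=s_\theta(t)\,dt+\sigma\,dw(t),\qquad 0\le t\le T,$$

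where $w$ is standard Brownian motion, and must estimate $\theta$ under squared error loss. In the *location model*, $s_\theta(t)=s(t-\theta)$ for $0\le\theta\le L$, the known pulse $s$ vanishes outside $[0,W]$, and $T\ge L+W$. Put

$$Q=\sigma^{-2}\int s^2(t)\,dt,\qquad \tau=\lfloor L/W\rfloor .$$

Throughout, $0<Q<\infty$. Write $B(L)$ for the Bayes risk when $\theta$ is uniform on $[0,L]$, and $B_D(\tau)$ for the Bayes risk in the *discretized model*, where $\theta$ is uniform on $\{0,W,\dots,\tau W\}$. A lower bound for either is also a lower bound for the minimax risk.

Ziv and Zakai [6] bounded such risks by comparing two parameter values at a time. Brown and Liu [1] refined that method and then, in their main results (Theorems 4.2 and 4.3), obtained bounds that are sharp as $\tau\to\infty$ with $Q$ fixed. These two theorems are the subject of this note. I know of no later proof of them, so the comparison below is with [1]. Related sums of lognormal likelihood ratios appear in Letzepis and Guillén i Fàbregas [4], who express the mean squared error of pulse position modulation through them, and in Rush and Venkataramanan [5], who treat them by Jensen's inequality in a coding problem.

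Section II states the bounds, and Section III compares them numerically. The proofs are in Section IV. They use no result from [1].

*The Simplification:* The longest part of the argument in [1] is the upper bound. It expands a reciprocal to fourth order, dominates the denominator of the remainder, and estimates a fourth moment term by term. As printed, that estimate [1, (6.9)] is $O(\tau^{-1})$, whereas the theorem needs $O(\tau^{-2})$. Here the whole step is replaced by the identity (4.4), a form of the law of total variance, which turns the upper bound into a lower bound for a nonnegative ratio. No remainder arises, and the stated order follows.

The saving for the lower bounds is smaller: one inequality replaces two separate arguments. Several ingredients are retained from [1] and derived again below. They are the pairwise formula for the risk, which [1] traces to Le Cam [3, p. 49], the variable $\nu$ and its moments, and the passage from the grid to the interval. The form (4.1) of the Cauchy–Schwarz inequality is also used in [1], for lower bounds only.

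## II. Bounds for the Discretized and Continuous Models

In the *orthogonal model*, $\theta$ is uniform on $M\ge2$ distinct real numbers $\theta_1,\dots,\theta_M$, with prior variance $V$. The signals $s_{\theta_k}$ are orthogonal in $L^2[0,T]$, and each has energy $\sigma^2Q$. Let $q=e^Q$, $\Delta=q-1$, $N=M+2\Delta$, and

$$a=\frac{\Delta\,(M-2+2q^2)}{N^2},\qquad b=\frac{\Delta^2(\Delta+3)(M-2+2q^3)}{N^3}. \tag{2.1}$$

*Theorem 2.1:* The Bayes risk in the orthogonal model is $V\beta_M$, where $\beta_M$ depends only on $M$ and $Q$, and

$$\frac MN\left(1+\frac{a^2}{a+b}\right)\ \le\ \beta_M\ \le\ 1-\frac{\Delta}{M+\Delta(\Delta+3)}. \tag{2.2}$$

To state the results of Brown and Liu, define

$$\ell_M=\frac MN\max\left\{1,\ \frac{1+a}{1+b}\right\}.$$

*Corollary 2.2 (Theorems 4.2 and 4.3 of [1]):* In the discretized model, with $M=\tau+1\ge2$,

$$\frac{(M^2-1)W^2}{12}\,\ell_M\ \le\ B_D(\tau)\ \le\ \frac{(M^2-1)W^2}{12}\,\frac MN\left\{1+a+O(M^{-2})\right\}, \tag{2.3}$$

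where the implied constant depends only on $Q$. In the location model, with $\tau\ge2$,

$$B(L)\ \ge\ \frac{L^2(\tau^2-1)}{12\tau^2}\,\beta_\tau\ \ge\ \frac{L^2(\tau^2-1)}{12\tau^2}\,\ell_\tau . \tag{2.4}$$

The first entry of the maximum gives (4.2) and (4.3) of [1], and the second gives the lower bounds (4.5) and (4.6) there. The proof shows that the lower bound in (2.2) is always strictly larger than $\ell_M$. It also gives $\beta_M=1-\Delta/M+O(M^{-2})$ for fixed $Q$, which is Corollary 4.4 of [1].

The same identities yield one further bound, which is not needed for the results above. It replaces $2\Delta$ by $\Delta$ in Theorem 4.2 of [1].

*Theorem 2.3:* In the orthogonal model,

$$\beta_M\ge \frac{M}{M+\Delta}. \tag{2.5}$$

## III. Numerical Examples

Table I evaluates the bounds at four of the parameter pairs used in [1, Table II]. In the first row the exact value, computed in [1], is $\beta_2\approx0.796$.

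TABLE I
BOUNDS FOR THE NORMALIZED BAYES RISK $\beta_M$

| $M$ | $Q$ | Lower, [1, (4.2)] | Lower, [1, (4.5)] | Lower, (2.2) | Lower, (2.5) | Upper, (2.2) |
|---|---|---|---|---|---|---|
| 2 | 0.5 | 0.607 | 0.580 | 0.697 | 0.755 | 0.851 |
| 20 | 1 | 0.853 | 0.885 | 0.908 | 0.921 | 0.939 |
| 100 | 2 | 0.887 | 0.788 | 0.914 | 0.940 | 0.960 |
| 1000 | 3 | 0.963 | 0.885 | 0.970 | 0.981 | 0.987 |

Although (2.5) is the best lower bound in the table, it does not imply Corollary 2.2. For fixed $Q$, the ratio of $\ell_M$ to $M/(M+\Delta)$ is $1+(q-3)\Delta^2/M^2+O(M^{-3})$, which exceeds 1 when $q>3$ and $M$ is large.

## IV. Proofs

*Proof of Theorem 2.1:* The only inequality used is that of Cauchy and Schwarz, in the form

$$E\,\frac hg\ \ge\ \frac{(Eh)^2}{E(hg)},\qquad h\ge0,\quad g>0. \tag{4.1}$$

Let $E$ denote expectation when no signal is present. By the Cameron–Martin formula, the likelihood ratio of $\theta_k$ against pure noise is

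$$X_k=e^{\sqrt Q\,Z_k-Q/2},\qquad Z_k=\frac1{\sigma^2\sqrt Q}\int s_{\theta_k}\,dr .$$

Under pure noise the $Z_k$ are independent standard normal variables, by orthogonality. Hence the $X_k$ are independent and identically distributed, with $EX_k=1$, $EX_k^2=q$ and $EX_k^3=q^3$.

Let $S=X_1+\dots+X_M$. The observation has marginal density $S/M$ with respect to pure noise, and the posterior probability of $\theta_k$ is $X_k/S$. The Bayes risk is the mean posterior variance,

$$E\left[\frac SM\cdot\frac12\sum_{i\ne j}(\theta_i-\theta_j)^2\,\frac{X_iX_j}{S^2}\right].$$

Since $\frac12\sum_{i\ne j}(\theta_i-\theta_j)^2=M^2V$, symmetry shows that this equals $V\beta_M$, with

$$\beta_M=M\,E\,\frac{X_1X_2}{S}. \tag{4.2}$$

*Upper bound.* Expanding the numerator in $1=E(X_1S/S)$ gives

$$1=E\,\frac{X_1^2}{S}+(M-1)\,E\,\frac{X_1X_2}{S}. \tag{4.3}$$

Subtract (4.2) and symmetrize in $X_1,X_2$ to obtain

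$$1-\beta_M=E\,\frac hS,\qquad h=\tfrac12(X_1-X_2)^2. \tag{4.4}$$

Here $Eh=\Delta$ and $E[h(X_1+X_2)]=EX_1^3-E(X_1^2X_2)=q^3-q$. As $h$ is independent of $X_3,\dots,X_M$, (4.1) gives

$$1-\beta_M\ \ge\ \frac{\Delta^2}{(M-2)\Delta+q^3-q}=\frac{\Delta}{M+\Delta(\Delta+3)}.$$

*Lower bound.* Weighting by the density $X_1X_2$ shifts $Z_1$ and $Z_2$ by $\sqrt Q$, and so multiplies $X_1$ and $X_2$ by $q$. Thus (4.2) becomes

$$\beta_M=M\,E\,\frac1U,\qquad U=qX_1+qX_2+\sum_{k=3}^M X_k. \tag{4.5}$$

Write $U=N(1+\nu)$, so that $E\nu=0$. The second and third central moments of $X_k$ are $\Delta$ and $q^3-3q+2=\Delta^2(\Delta+3)$. These moments add over independent summands, so $E\nu^2=a$ and $E\nu^3=b$. By (4.1),

$$\frac NM\,\beta_M=E\left[1-\nu+\frac{\nu^2}{1+\nu}\right]\ \ge\ 1+\frac{a^2}{a+b}.\qquad\square$$

*Proof of Corollary 2.2:* Since $a,b>0$,

$$1+\frac{a^2}{a+b}\ >\ 1+\max\{0,\,a-b\}\ \ge\ \max\left\{1,\ \frac{1+a}{1+b}\right\},$$

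so $\beta_M>\ell_M$. For fixed $Q$ we have $M/N=1-2\Delta/M+O(M^{-2})$, $a=\Delta/M+O(M^{-2})$ and $b=O(M^{-2})$. Hence $\ell_M$, the upper bound in (2.2), and $(M/N)(1+a)$ all equal $1-\Delta/M+O(M^{-2})$. The discretized model is an orthogonal model with $V=(M^2-1)W^2/12$, and (2.3) follows.

For (2.4), let $\omega=L/\tau\ge W$ and reveal $u=\theta \bmod \omega$ to the receiver. This cannot increase the Bayes risk. Given $u$, the parameter is uniform on the $\tau$ points $u,u+\omega,\dots,u+(\tau-1)\omega$, whose pulses do not overlap. This is an orthogonal model with $M=\tau$ and $V=\omega^2(\tau^2-1)/12$, so its Bayes risk is $V\beta_\tau$ for every $u$. $\square$

*Proof of Theorem 2.3:* Let $D=\log(X_1/X_2)$. It is normal with mean 0 and variance $2Q$, so $E\cosh D=q$. Now $\frac12(X_1^2+X_2^2)=X_1X_2\cosh D$, and the shift used in (4.5) leaves $D$ unchanged. Thus (4.3) reads

$$1=E\,\frac{\cosh D}{U}+(M-1)\,E\,\frac1U .$$

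Condition on $(Z_1+Z_2,Z_3,\dots,Z_M)$, which is independent of $D$. Because $X_1+X_2=2\sqrt{X_1X_2}\cosh(D/2)$, the variable $1/U$ is then a bounded decreasing function of $|D|$, while $\cosh D$ increases with $|D|$. An increasing and a decreasing function of one random variable have nonpositive covariance (Chebyshev's inequality [2]). Hence $E(\cosh D/U)\le q\,E(1/U)$, and

$$1\ \le\ (q+M-1)\,E\,\frac1U=\frac{M+\Delta}{M}\,\beta_M.\qquad\square$$
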